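# Converting one Gibbs sweep into another

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the output of a Gibbs sampler be turned into the output of a different sweep by someone who does not know the target distribution? For continuous targets, deterministic and random sweeps are known to have the same information bounds, which suggests that it can. We answer the question in terms of Le Cam's deficiency, for stationary samplers with cyclic or uniform random sweep, and targets on the $k$-dimensional torus whose log density lies in a Hölder ball of order $\beta$. The critical smoothness is $\beta_k=(k-1)/2$ for $k\le5$ and $\beta_k=k/2-3/(k+1)$ for $k\ge5$. If $\beta>\beta_k$, then $(1+o(1))n$ steps of one sweep can be converted into $n$ steps of any other. If $\beta\le\beta_k$, no constant multiple of $n$ suffices. The only exceptions are rotated or reversed cycles, and one two-component case in which the factor is exactly two. For $\beta<\beta_k$, outside these exceptions, $N$ steps of one sweep yield $N^{\gamma+o(1)}$ steps of the other and no more, with an explicit exponent $\gamma<1$.

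## 1 Introduction

A Gibbs sampler may update the components of its state in a fixed cyclic order or in random order. The two are usually compared through their rates of convergence; see He, De Sa, Mitliagkas and Ré (2016), Chlebicka, Łatuszyński and Miasojedow (2023), Gaitonde and Mossel (2024) and Kwon (2026). They have also been compared through the variances of particular estimators, as in Berg, Zhu and Clayton (2019).

Greenwood, McKeague and Wefelmeyer (1998) proposed a statistical comparison. They treated the target $\pi$ as an unknown parameter and found the smallest asymptotic variance with which an expectation can be estimated from the output. For continuous $\pi$ this information bound is the same under random sweep and under every cyclic order. In fact all these samplers are locally asymptotically normal with the same inner product.

The simplest explanation would be that the outputs are interchangeable: a path of one sampler can be rearranged and randomized, without knowledge of $\pi$, into a path of the other. Then every procedure designed for one sweep would have an equally good counterpart for the other. We ask whether this is so, and how many steps are lost when it is not.

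For stationary samplers on the $k$-dimensional torus, with $\log\pi$ in a Hölder ball of order $\beta$, put

$$
\gamma=\frac{2}{k-1}\Big(\beta-\frac{(\beta-2)_+}{k+2}\Big),\qquad
\beta_k=\begin{cases}(k-1)/2,&k\le5,\\[2pt] k/2-3/(k+1),&k\ge5.\end{cases}\tag{1.1}
$$

The exponent $\gamma$ increases with $\beta$ and equals one at $\beta_k$. We set aside pairs of cycles that differ only by rotation or reversal. Our findings are these.

- If $\beta>\beta_k$, any sweep can be converted into any other with a vanishing fraction of extra steps.
- If $\beta\le\beta_k$, conversion is impossible even with any constant factor more steps. There is one exception: for $k=2$, random sweep converts into cyclic sweep, and the best factor is exactly two.
- If $\beta<\beta_k$, and apart from this exception, $N$ steps can be converted into $N^{\gamma'}$ steps for each $\gamma'<\gamma$. For $\gamma'>\gamma$, every conversion can be told from a genuine path with probability tending to one, for some target.
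- The same threshold and exponent apply when the input is an independent sample from $\pi$.

Thus below $\beta_k$ two different cyclic orders are far apart as experiments, although all their information bounds agree.

We know of no earlier comparison of sweeps by deficiency. The closest results are in the theory of asymptotic equivalence begun by Brown and Low (1996) and Nussbaum (1996). Reiß (2008) shows that Gaussian regression in $d$ dimensions, with regular or uniform random design, is equivalent to white noise for Sobolev smoothness above $d/2$. Brown and Zhang (1998) show that equivalence fails at the critical smoothness. For multidimensional ergodic diffusions, Dalalyan and Reiß (2007) obtain a sufficient smoothness condition and leave its necessity open. The effect of allowing extra observations is studied by Low and Zhou (2007). For $k\ge6$ our threshold is half of neither natural dimension, $k-1$ or $k$, and our proofs use no Gaussian experiment.

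Several of our tools are borrowed. Driving a Markov chain from stacks of independent draws is classical (Billingsley, 1961; Wilson, 1996). Linear splines are used for equivalence by Carter (2006), and pilot estimators by Nussbaum (1996). Accepting a proposal on the basis of a bounded estimate of an unknown probability is the idea of the Bernoulli factory (Keane and O'Brien, 1994). Priors made of bumps with random signs are standard in lower bounds for deficiencies; see Ray and Schmidt-Hieber (2018).

Section 2 sets up the problem. Section 3 constructs the conversion, and Section 4 shows that it is optimal. Section 5 comments on the results. All proofs are in Section 6.

## 2 Preliminaries

Let $k\ge2$ and $E=(\mathbb R/\mathbb Z)^k$, with the maximum distance $|x-y|$. Fix $\beta,M>0$, and let $r$ be the largest integer smaller than $\beta$. The parameter set $\Theta$ consists of the probability densities $\pi$ on $E$ such that the derivatives of $\log\pi$ of orders $0,\dots,r$ are bounded by $M$, and those of order $r$ are Hölder with exponent $\beta-r$ and constant $M$.

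Write $x_{-j}$ for $x$ without its $j$-th component, $m_{-j}$ for the marginal density of $x_{-j}$, and $p_j(x)=\pi(x)/m_{-j}(x_{-j})$. Uniformly on $\Theta$, these functions are bounded above and away from zero, and have bounded Hölder norms. A *line* in direction $j$ is a set on which $x_{-j}$ is fixed.

**Sweeps.** The sampler starts at $X^0\sim\pi$. Step $s$ replaces component $J_s$ by a *draw* from $p_{J_s}$. Under a *cyclic* sweep the indices repeat a fixed permutation of $1,\dots,k$. Under *random* sweep they are independent and uniform. A *path* consists of the indices and the states.

We convert an input path $(J_s,X^s)$, with $N$ steps and sweep $A$, into an output path $(J'_t,Y^t)$, with $n$ steps and sweep $B$. We also allow the input to be an independent sample from $\pi$, regarded as a sweep that redraws all components at each step.

Two sweeps are *congruent* if they are equal, or are cycles that differ by rotation or reversal. By detailed balance, a reversed path is a path of the reversed sweep. Congruent sweeps therefore convert into each other with the loss of at most $k$ steps. The pair $(A,B)$ is *exceptional* if $k=2$, $A$ is random and $B$ is cyclic.

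**Deficiency.** Write $P^N_{A,\pi}$ for the law of the input, and similarly for the output. The deficiency of Le Cam (1964) is

$$
\delta_{A,B}(N,n)=\inf_K\sup_{\pi\in\Theta}\|KP^N_{A,\pi}-P^n_{B,\pi}\|.
$$

Here $K$ runs through the Markov kernels, and $\|\cdot\|\in[0,1]$ is the total variation distance. The *exchange rate* is

$$
R(A,B)=\inf\{c>0:\ \delta_{A,B}(\lfloor cn\rfloor,n)\to0\},\qquad\inf\emptyset=\infty .
$$

**Scales.** Among $N$ points, the typical distance between neighbouring parallel lines is $\eta_*=N^{-1/(k-1)}$. Put $b_*=\eta_*$ if $\beta\le2$, and $b_*=\eta_*^{(k+1)/(k+2)}$ if $\beta>2$. With $\tau_*=(\eta_*/b_*)^2$,

$$
b_*^\beta\tau_*=N^{-\gamma/2},\qquad
Nb_*^k=\begin{cases}\eta_*,&\beta\le2,\\ \tau_*=\eta_*^{2/(k+2)},&\beta>2.\end{cases}\tag{2.1}
$$

Let $\lambda=\log N$, and let $g$ be the least multiple of $k$ above $\lambda^2$. All bounds are uniform on $\Theta$, and $C$ denotes a constant that may change from line to line. The symbol $\tilde O$ hides a power of $\lambda$. A quantity is *polynomially small* if it is $O(N^{-\kappa})$ for some $\kappa>0$, and *negligible* if this holds for every $\kappa$. *High probability* means probability tending to one.

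**Lemma 1.** *The following hold for each sweep.*

(i) *Given the past, the law of a state at least $g-1$ steps ahead is at negligible total variation distance from $\pi$.*

(ii) *Let $\Sigma=\sum_{s\le n}\varphi(J_{s+1},X^s)$ with $0\le\varphi\le1$ and $n\le N$. Except with negligible probability, $|\Sigma-E\Sigma|\le C(\lambda^2\sqrt{E\Sigma}+\lambda^4)$.*

(iii) *Let $D_i\in[0,D]$ be adapted variables with conditional means $d_i$, and let $0<\varepsilon\le1$. Except with negligible probability, $\sum D_i\le(1+\varepsilon)\sum d_i+D\lambda^2/\varepsilon$.*

## 3 Conversion

The plan is to round the input to a grid, store its draws on the grid lines, and feed them to the new sweep. Rounding causes a bias, which we remove by rejecting a small fraction of the draws.

In this section we assume $\beta\le k$. This loses nothing, since $\beta_k<k$ and $\beta$ may always be lowered at the cost of enlarging $M$. Fix $0<\gamma''<\gamma$ and $0<\varepsilon<1/8$, and put $\rho=N^{-\gamma''/2}$. Take a grid of mesh $\eta$, with $1/\eta$ an integer and $N\eta^{k-1}\sim\lambda^8$.

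Rounding replaces a density $F(y)$ by $F(y)W$, where

$$
W=EF(y+\eta U)/F(y)\tag{3.1}
$$

and $U$ is a random vector with mean zero. We want to accept with probability proportional to the unknown $1/W$. Two resources will be extracted from a small part of the input.

- A *pilot* is a function $\hat\pi$ with $\sup|\hat\pi-\pi|\le N^{-1/(3k)}$.
- A *query* at $x$ returns a fresh Poisson sample with intensity $\nu\pi$ on the cube of radius $b_0=1/\lfloor N^{1/k}\rfloor$ about $x$. Here $\nu$ is $N$ divided by a fixed power of $\lambda$.

**Lemma 2.** *Let $F(y)$ be a product of $\tilde O(1)$ factors $q^{\pm1}$, each $q$ being $\pi$ or some $m_{-j}$ evaluated at a subvector of $y$. Let $U$ have a known law, mean zero and components in $[-1,1]$. From a pilot and $\tilde O(1)$ queries one can compute a variable $Z$ such that $Z-1$ is bounded by a polynomially small number and*

$$
EZ=1/W+O(\rho).
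$$

*The number of queries does not depend on $\nu$. Each query is placed at the argument of a factor $\pi$, or at a fresh uniform point of the line specified by the argument of a factor $m_{-j}$. For $\beta\le2$ one can take $Z=1$.*

Suppose now that each grid line $L=(j,v_{-j})$ carries a stack of grid values $v_j$. Let $\Lambda(u)=(1-|u|)_+$. The output starts from $Y^0\sim\pi$, and its indices are generated according to $B$. At step $t$, with $j=J'_t$ and $x=Y^{t-1}$, repeat the following *trial* until a proposal is accepted.

1. Choose $L=(j,v_{-j})$ with probability $w_t(L)=\prod_{i\ne j}\Lambda((x_i-v_i)/\eta)$, and read the next entry $v_j$ of its stack.
2. Propose $y=(x_{-j},y_j)$, where $y_j$ has density $\eta^{-1}\Lambda((y_j-v_j)/\eta)$.
3. Accept $Y^t=y$ with probability $(1-\varepsilon)Z$. Here $Z$ is given by Lemma 2 with $F=p_j$, and $y+\eta U$ is the random grid point that equals $v$ with probability $\prod_{i=1}^k\Lambda((y_i-v_i)/\eta)$.

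Put $\mu_L=\eta^{k-1}m_{-j}(v_{-j})/k$, so that $N\mu_L$ is of order $\lambda^8$.

**Lemma 3.** *Assume that the stacks are infinite and independent, and that stack $L$ has independent entries with a common law $\eta p_j(v)(1+O(\rho))$. If $n\le N$ and $n\rho^2\to0$, the law of the output is within $o(1)$ of $P^n_{B,\pi}$. With high probability, at most $(1+5\varepsilon)n\mu_L+\lambda^5$ entries are read from stack $L$, simultaneously for all $L$.*

It remains to fill the stacks and to answer the queries. This gives our first result, in which $\beta>0$ is again arbitrary.

**Theorem 1.** *Let $B$ be a cyclic or random sweep, and let $A$ be such a sweep or an independent sample.*

(a) *If $\beta>\beta_k$, then $R(A,B)=1$.*

(b) *If $\beta\le\beta_k$ and $0<\gamma'<\gamma$, then $\delta_{A,B}(N,\lfloor N^{\gamma'}\rfloor)\to0$.*

## 4 Obstructions

We show that a successful conversion must place its states very close to input states, and that the geometry of the two sweeps forbids this.

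Throughout this section $n\le N$ and $0<\zeta\le b$, where $1/b$ is an integer and $Nb^k$ is polynomially small. An output time $t$ is *isolated* if no other output state is within $2b$ of $Y^t$.

We say that there is a *shortfall* $d$ at tolerance $\zeta$ if the following holds. There are a set $\mathcal G$ of input paths and a set $\mathcal G'$ of output paths, each of high probability under its own sampler. For each $Y\in\mathcal G'$ there is a set $\mathcal T$ of isolated times, depending only on $Y$, such that

$$
\#\{(s,t):t\in\mathcal T,\ |X^s-Y^t|\le\zeta\}\le|\mathcal T|-d\qquad\text{for all }X\in\mathcal G.\tag{4.1}
$$

No relation between $X$ and $Y$ is assumed.

**Lemma 4.** *Suppose there is a shortfall $d$ at tolerance $\zeta$. Put*

$$
\tau=(\zeta/b)^2,\qquad\omega=Nb^k+(b+b^\beta)\lambda^4,\qquad\Delta=b^\beta\tau d/\sqrt n .
$$

*There is a constant $C_0=C_0(k,\beta,M)$ such that, if $C_0n\omega\le\tau d$, then $\liminf\Delta>0$ implies $\liminf\delta_{A,B}(N,n)>0$, and $\Delta\to\infty$ implies $\delta_{A,B}(N,n)\to1$.*

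The next lemma provides a shortfall for paths of comparable length.

**Lemma 5.** *Let $A$ and $B$ not be congruent, and let $N=\lfloor cn\rfloor$ with $c\ge1$. In the exceptional case assume $c<2$. There are $\varepsilon,c_1>0$, not depending on $b$, such that there is a shortfall $c_1n$ at tolerance $\varepsilon\eta_*$.*

When the input is much longer than the output, a conversion can select rare favourable parts of it. The shortfall must then be established for all parts at once.

**Lemma 6.** *Let $A$ and $B$ be neither congruent nor exceptional. Let $n=\lfloor N^{\gamma'}\rfloor$ with $0<\gamma'<1$, and let $\varepsilon>0$. Then there is a shortfall $n/(2g)$ at tolerance $\eta_*^{1+\varepsilon}$.*

Together with Lemma 4, these give the converse of Theorem 1. As before, $A$ may be an independent sample.

**Theorem 2.** *Let $\beta\le\beta_k$, and let $A$ and $B$ not be congruent. Then $R(A,B)=2$ in the exceptional case, and $R(A,B)=\infty$ otherwise.*

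**Theorem 3.** *Let $\beta<\beta_k$, and let $A$ and $B$ be neither congruent nor exceptional. Then $\delta_{A,B}(N,\lfloor N^{\gamma'}\rfloor)\to1$ for every $\gamma'>\gamma$.*

## 5 Discussion

**Which sweep is better?** Above $\beta_k$ the choice is immaterial to first order. For every loss with values in $[0,1]$, any procedure based on $n$ steps of one sweep can be matched, up to $o(1)$ in risk, using $(1+\varepsilon)n$ steps of another. Below $\beta_k$, for $k\ge3$, neither of two noncongruent sweeps dominates the other. By Le Cam's randomization criterion, each is better in some sequence of decision problems, even if the other is run polynomially longer. For a Lipschitz log density with ten components, $N$ steps of cyclic sweep are worth $N^{2/9+o(1)}$ steps of random sweep, and conversely.

**Why five components?** The two formulas in (1.1) have an informal explanation. To lie on the lines of a new sweep, states must move by about $\eta_*$. A centred random displacement changes the density by order $\eta_*^{\min(\beta,2)}$, and a path of length $n$ tolerates errors below $n^{-1/2}$. For $k\le4$ this already gives the threshold $(k-1)/2$.

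With more components, the second-order blur must be undone. At scale $b$ it has relative size $(\eta_*/b)^2$. Undoing it requires a second observation within distance $b$, which is present with probability about $Nb^k$. The two quantities balance at $b_*$. Features of $\pi$ below that scale cannot be repaired, and this determines $\gamma$.

**Scope.** The conversion always uses some extra steps, so we make no claim about equivalence of paths of exactly equal length. The number of components is fixed, and the target is periodic and bounded away from zero.

## 6 Proofs

We repeatedly use that each draw has conditional density at most $C$ given the past.

**Proof of Lemma 1.** With probability at least $k^{-k}$, a run of $k$ steps updates every component, and the resulting state then has density at least $1/C$. This is Doeblin's condition, which gives (i).

For (ii), split the sum into residue classes modulo $g$. By (i), the terms of one class may be taken independent at negligible cost. Bernstein's inequality bounds the deviation of a class with mean $\mu$ by $\lambda\sqrt\mu+\lambda^2$, except with negligible probability. Add these bounds and use the Cauchy–Schwarz inequality.

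For (iii), convexity shows that $\exp\sum(\varepsilon D_i-(e^\varepsilon-1)d_i)/D$ is a supermartingale. Apply Markov's inequality at level $e^{\lambda^2}$, and use $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$. ∎

**Proof of Lemma 2.** For a factor $q$ with argument $x$, and $1\le|\alpha|\le r$, put $t_\alpha=\eta^{|\alpha|}D^\alpha q(x)/q(x)$ and give it weight $|\alpha|$. By Taylor's formula,

$$
q(x+\eta u)/q(x)=1+\sum_\alpha u^\alpha t_\alpha/\alpha!+O(\eta^\beta).
$$

Expand reciprocals in geometric series, multiply the factors, average over $U$, and take the reciprocal once more. At each stage discard the monomials of weight above $r$. We obtain

$$
1/W=1+\Pi+\tilde O(\eta^\beta),
$$

where $\Pi$ is a sum of $\tilde O(1)$ monomials in the $t_\alpha$, with known coefficients of size $\tilde O(1)$. Since $EU=0$, all weights lie between $2$ and $r$. The remainder is $O(\rho)$ because $\gamma\le2\beta/(k-1)$. If $\beta\le2$, then $\Pi=0$ and we are done.

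Let $\beta>2$. Take a smooth kernel $\mathsf K$ supported by $[-1,1]^k$, with integral one and vanishing moments of orders $1,\dots,r$. For a bandwidth $h\le b_0$, a query at $x$ gives

$$
\hat D_\alpha=\nu^{-1}h^{-k-|\alpha|}\sum_z(D^\alpha\mathsf K)\big((x-z)/h\big),
$$

where $z$ runs through the sample. Set $\hat D_\alpha=0$ if the sample has more than $\lambda^2$ points. This changes the mean negligibly. For $q=m_{-j}$, use the same estimator at a uniform point of the line. In both cases, for $0\le|\alpha|\le r$,

$$
E\hat D_\alpha=D^\alpha q(x)+O(h^{\beta-|\alpha|}),\qquad|\hat D_\alpha|=\tilde O\big(h^{-|\alpha|}/(Nh^k)\big).\tag{6.1}
$$

To estimate $1/q(x)$, let $\hat q$ be the value of the pilot or of its marginal. Let $\hat D_0^{(l)}$ be independent copies of $\hat D_0$ with $h=b_0$, and denote their mean by $\mu$. Then

$$
\hat I=\hat q^{-1}\sum_{i=0}^{3k}\prod_{l=1}^i\big(1-\hat D_0^{(l)}/\hat q\big)
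$$

is $\tilde O(1)$. Its mean is $\mu^{-1}\{1-(1-\mu/\hat q)^{3k+1}\}=1/q(x)+O(b_0^\beta)$, since $1/N\le b_0^\beta$.

Put $\hat t_\alpha=\eta^{|\alpha|}\hat D_\alpha\hat I$, with independent factors. Use $h=b_0$ if $|\alpha|=1$, and $h=b_1=b_*N^\theta$ otherwise. For small $\theta>0$ we have $\eta\le b_1\le b_0$. Also $b_0^{\beta-1}\le Cb_*^{\beta-2}$: comparing exponents reduces this to $2(\beta-1)\le k(k+1)$, which holds as $\beta\le k$. By (6.1) and (2.1):

- for $|\alpha|=1$, the estimator $\hat t_\alpha$ is $\tilde O(\eta/b_0)$ and has bias $O(\eta b_1^{\beta-2})$;
- for $|\alpha|\ge2$, it is $\tilde O\big((\eta/b_1)^2/(Nb_1^k)\big)=\tilde O(N^{-(k+2)\theta})$ and has bias $O(\eta^2b_1^{\beta-2})$.

Thus every $\hat t_\alpha$ is polynomially small and has mean $O(\eta)$.

Define $Z$ by replacing each occurrence of a $t_\alpha$ in $1+\Pi$ by an independent copy of $\hat t_\alpha$. Each monomial is either a single factor with $|\alpha|\ge2$ or has at least two factors. So its bias is $O(\eta^2b_1^{\beta-2})$. By (2.1) the total bias is $\tilde O(N^{-\gamma/2+(\beta-2)\theta})$, which is $O(\rho)$ for small $\theta$. ∎

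**Proof of Lemma 3.** The proposal has density

$$
\sum_v\prod_{i=1}^k\Lambda\big((y_i-v_i)/\eta\big)\,p_j(v)\,(1+O(\rho))=p_j(y)W(1+O(\rho)).
$$

By Lemma 2, a trial is accepted with probability $1-\varepsilon+O(\rho)$, and the accepted value has density $p_j(y)(1+O(\rho))$. The relative entropy of the output with respect to $P^n_{B,\pi}$ is therefore $O(n\rho^2)$. Pinsker's inequality gives the first assertion.

Put $w_t(L)=0$ if $L$ does not have direction $J'_t$. For a genuine path, $\sum_tw_t(L)$ has mean $(1+o(1))(n+O(1))\mu_L$. By Lemma 1(ii), with high probability

$$
\sum_tw_t(L)\le(1+o(1))n\mu_L+\lambda^{9/2}\quad\text{for all }L.
$$

By the first assertion, the same holds for our output.

Except with negligible probability, no step needs more than $\lambda^2$ trials. By Wald's identity, given $J'_t$ and the past, step $t$ reads on average at most $w_t(L)/(1-2\varepsilon)$ entries from stack $L$. Apply Lemma 1(iii) to these numbers, truncated at $\lambda^2$, and use $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$. ∎

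**Proof of Theorem 1.** As explained in Section 3, assume $\beta\le k$. For (a) take $N=\lfloor cn\rfloor$ with $c>1$, and $1<\gamma''<\gamma$. For (b) take $\gamma'<\gamma''<\gamma$. In both cases $n\rho^2\to0$. If the construction runs out of data, it returns an arbitrary path.

By Jackson's theorem, a periodic function in a Hölder ball is within $O(\eta^\beta)$ of a trigonometric polynomial of degree below $1/\eta$. Riemann sums on the grid are exact for such polynomials. Hence

$$
\eta\sum_{v_j}\pi(v)=m_{-j}(v_{-j})+O(\eta^\beta),\qquad\eta^k\sum_v\pi(v)=1+O(\eta^\beta).\tag{6.2}
$$

*An auxiliary sample.* Keep every $g$-th of the first $N/\lambda$ input states, and skip the next $g$ steps. By Lemma 1(i), at negligible cost these are of order $N/\lambda^3$ independent draws from $\pi$, independent of the remaining path. One of them serves as $Y^0$. If $\beta>2$, use a third of them for a histogram with bins of side about $N^{-1/(2k)}$. By Bernstein's inequality this is a pilot with high probability, and we condition on it. The other draws will answer the queries. For the moment, assume that queries are available without limit.

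*Filling the stacks for* (b). Thin the remaining input to order $N/\lambda^2$ independent draws. Round each to the nearest grid point. The result is $v$ with probability $\eta^kE\pi(v+\eta U)$, where $U$ is uniform on $[-\frac12,\frac12]^k$. Accept it with probability $(1-\varepsilon)Z$, using $F=\pi$.

The accepted points are independent with law $\eta^k\pi(v)(1+O(\rho))$. For each, choose $j$ uniformly and put $v_j$ on the stack of $(j,v_{-j})$. Given the lines, the entries are independent, and by (6.2) they have the laws required in Lemma 3. With high probability every stack receives at least $\lambda^6/C$ entries, while only $O(\lambda^5)$ are read.

*Filling the stacks for* (a). If the input is an independent sample, proceed in the same way without thinning. Every stack then receives $(1-\varepsilon+o(1))N\mu_L$ entries with high probability.

Otherwise cut the remaining input into blocks of $\ell\sim\lambda^3$ steps, with $\ell$ a multiple of $k$, separated by gaps of $g$ steps. At negligible cost the blocks are independent and identically distributed. Given its indices, a block is described by the vector $y$ of its initial state and its $\ell$ draws. This vector has density

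$$
F(y)=\pi(x^0)\prod_{s=1}^\ell p_{J_s}(x^s),
$$

where the states $x^s$ are subvectors of $y$. Round $y$ to the nearest grid vector $v$, and accept the whole block with probability $(1-\varepsilon)Z$, taking $U$ uniform on $[-\frac12,\frac12]^{k+\ell}$. Given the indices, the probability of obtaining and accepting $v$ is

$$
(1-\varepsilon)\eta^{k+\ell}F(v)(1+O(\rho)).
$$

Let $\bar\pi$ be the law on the grid proportional to $\pi$. By (6.2), an accepted block has, up to a factor $1+O(\rho)$, the law of a stationary block of the Gibbs sampler for $\bar\pi$. Retain the first $\lfloor(1-2\varepsilon)N/\ell\rfloor$ accepted blocks, which exist with high probability. Since $N\rho^2\to0$, at a cost $o(1)$ in total variation we may treat them as exact independent blocks for $\bar\pi$.

Such blocks can be generated from independent infinite stacks, whose entries follow the conditional laws of $\bar\pi$: the $i$-th update along $L$ reads the $i$-th entry of stack $L$. Listing the draws of the blocks by line therefore reveals an initial segment of each of these stacks. By (6.2) the stacks satisfy the assumption of Lemma 3.

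The length of the segment for $L$ is a sum of independent variables bounded by $\ell$, and its mean $(1-2\varepsilon+o(1))N\mu_L$ is of order $\lambda^8$. By Bernstein's inequality, with high probability all lengths are asymptotic to their means. Choose $\varepsilon$ with $(1-2\varepsilon)c>1+5\varepsilon$. Then, by Lemma 3, with high probability no segment is exhausted, and the output agrees with the one obtained from infinite stacks.

*Answering the queries.* This is needed only for $\beta>2$. We use separate parts of the auxiliary sample for filling the stacks and for generating the output. With high probability, each part suffices to form $H$ independent Poisson processes with intensity $\nu\pi$, where $H\nu=N/\lambda^4$.

Partition $E$ into boxes of side $b_0$. Each box then holds $H$ independent Poisson samples. A query takes one unused sample from each of the $3^k$ boxes around its location. This reproduces unlimited queries until some box has been used more than $H$ times. It suffices to show that, with unlimited queries, with high probability each box is used $\tilde O(1)$ times, with an exponent not depending on $\nu$. We can then choose $H$ to be a larger power of $\lambda$.

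A box is used only by queries in the concentric cube of side $3b_0$. Each query location is used $\tilde O(1)$ times. By Lemma 1(ii), only $\tilde O(1)$ rounded input states fall in the cube.

Every other location lies on a line through a rounded input state or through an output state. Its position on that line is freshly drawn from a density bounded by $C$. Each state gives rise to $\tilde O(1)$ such locations, since no step needs more than $\lambda^2$ trials. By Lemma 1(ii) and the first assertion of Lemma 3, only $\tilde O(Nb_0^{k-1})=\tilde O(1/b_0)$ states lie on lines meeting the cube. Each of their locations falls in the cube with conditional probability $O(b_0)$. Lemma 1(iii) gives the required bound.

This proves (b), and $R(A,B)\le1$ in (a).

*The inequality $R(A,B)\ge1$.* Let $h(x)=\prod_j\cos2\boldsymbol\pi x_j$, with $\boldsymbol\pi=3.14\ldots$, and compare the targets $1$ and $1+n^{-1/2}h$. Both have $m_{-j}\equiv1$. So under every sweep the likelihood ratio is $\prod_s(1+n^{-1/2}h(X^s))$. Under the uniform target the $h(X^s)$ are bounded martingale differences.

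By the martingale central limit theorem, the log likelihood ratio for $\lfloor cn\rfloor$ steps is asymptotically normal with variance $c\int h^2$ and mean $-\frac c2\int h^2$. The limiting total variation distance between the two laws is thus strictly increasing in $c$ and does not depend on the sweep. A kernel cannot increase this distance, so conversion requires $c\ge1$. ∎

**Proof of Lemma 4.** *The prior.* Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-\frac12,\frac12]^k$ and supported by $[-1,1]^k$. With $\|u\|_2$ the Euclidean norm, put

$$
(\phi_0,\dots,\phi_{k+1})(u)=(1,u_1,\dots,u_k,\|u\|_2^2).
$$

For $e=(v,i)$, with $v$ on the grid of mesh $b$, let $\psi_e(x)=(\chi\phi_i)((x-v)/b)$. Take independent fair signs $\xi_e$, and set

$$
\pi_\xi\propto1+ah,\qquad h=\sum_e\xi_e\psi_e,\qquad a=a_0b^\beta .
$$

For a small constant $a_0$, all $\pi_\xi$ belong to $\Theta$.

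By Lemma 1(ii) we may add the following requirements to both $\mathcal G$ and $\mathcal G'$. For every $v$, the cube of radius $b$ about $v$ contains at most $C\lambda^4$ states. The lines meeting this cube contain at most $C(Nb^{k-1}+\lambda^4)$ states.

The likelihood of the input is

$$
\frac{\prod_{s=0}^N(1+ah(X^s))}{\int(1+ah)\ \prod_{s=1}^N\big(1+a\int h(X^s_{-J_s},z)\,dz\big)} .
$$

For an independent sample the denominator is $(\int(1+ah))^{N+1}$. Change $\xi_e$ from $-1$ to $1$, keeping the other signs fixed. On $\mathcal G$, the logarithm of the numerator changes by $2a\sum_s\psi_e(X^s)+O(a^2\lambda^4)$. The integral of $1+ah$ changes by $O(ab^k)$. The $s$-th factor of the denominator changes by $O(ab)$ if its line meets the support of $\psi_e$, and is otherwise unchanged.

The conditional mean of $\xi_e$ is the hyperbolic tangent of half the total change in log likelihood. Hence, on $\mathcal G$,

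$$
E\big(\xi_e\mid X,(\xi_{e'})_{e'\ne e}\big)=a\sum_s\psi_e(X^s)+O(a\omega).\tag{6.3}
$$

*The test statistic.* For $y\in E$ let $v(y)$ be the nearest grid point, and put $u=(y-v(y))/b$. Define bounded coefficients $c_i(y)$ by

$$
\sum_ic_i(y)\phi_i(u')=\tau-\|u'-u\|_2^2\quad\text{for all }u'.
$$

The kernel $\Gamma(y,x)=\sum_ic_i(y)\psi_{(v(y),i)}(x)$ then satisfies

$$
\Gamma(y,y)=\tau,\qquad\Gamma(y,x)\le\tau\,1(|x-y|\le\zeta),\qquad\Gamma(y,x)=0\ \text{ if }|x-y|>2b.\tag{6.4}
$$

For $Y\in\mathcal G'$ put

$$
T=\sum_{t\in\mathcal T}\sum_i\xi_{(v(Y^t),i)}\,c_i(Y^t).
$$

The times in $\mathcal T$ are isolated, so no sign occurs twice.

Suppose $Y$ is obtained from $X$ by a kernel. Then $Y$ and $\xi$ are conditionally independent given $X$. Given $X\in\mathcal G$ and $Y\in\mathcal G'$, reveal the signs in $T$ one at a time and subtract their conditional means. These means are averages of the left side of (6.3). Therefore

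$$
T=a\sum_{t\in\mathcal T}\sum_s\Gamma(Y^t,X^s)+O(an\omega)+\sqrt n\,V,\tag{6.5}
$$

where $V$ is a normalized martingale sum with $E(V\mid X,Y)=0$ and $E(V^2\mid X,Y)\le C$. By (6.4) and (4.1), the double sum is at most $\tau(|\mathcal T|-d)$.

Suppose instead that $Y\in\mathcal G'$ is a genuine path for $\pi_\xi$. Then (6.5) holds with $Y$ itself in the role of $X$. By isolation and (6.4), the double sum now equals $\tau|\mathcal T|$.

Put $T'=(T-a\tau|\mathcal T|)/\sqrt n+a_0\Delta/2$. If $C_0$ is large enough, then on the events just considered

$$
T'\ge V+a_0\Delta/4\ \text{ for a genuine path},\qquad T'\le V-a_0\Delta/4\ \text{ for a converted path}.
$$

*Conclusion.* The total variation distance between the two joint laws of $(\xi,Y)$ is at most the maximal error of the kernel over $\Theta$. If $\Delta\to\infty$, Chebyshev's inequality shows that $\{Y\in\mathcal G',\,T'>0\}$ has probability tending to one for a genuine path and to zero for a converted path, uniformly in the kernel.

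If only $a_0\Delta/4\ge\Delta_0>0$, truncate $T'$ to an interval $[-H,H]$, and give it the value $-H$ when $Y\notin\mathcal G'$. We have $E(\pm V+\Delta_0-H)_+\le C/(H-\Delta_0)$. So for a large constant $H$, the truncated statistic has mean at least $\Delta_0/2-o(1)$ under the first law and at most $-\Delta_0/2+o(1)$ under the second. The distance is then at least $\Delta_0/(2H)-o(1)$. ∎

**Proof of Lemma 5.** By Lemma 1(i), a given time of a genuine output path fails to be isolated with probability

$$
O(gb+Nb^k),\tag{6.6}
$$

which is polynomially small. Let $\mathcal T$ be the set of all isolated times. With high probability $|\mathcal T|=n-o(n)$.

Put $\zeta=\varepsilon\eta_*$. Call an input time $s$ *accidental* if, for some $s'\ne s$ and some $j$, we have $|X^s_{-j}-X^{s'}_{-j}|\le2\zeta$ although a component other than $j$ is updated between $s$ and $s'$.

Let $D_s$ indicate that this happens with some $s'<s$, and condition on the path up to time $s-g$. By Lemma 1(i), the times $s'\le s-g$ contribute at most $CN\zeta^{k-1}=C\varepsilon^{k-1}$ to the probability that $D_s=1$. A later $s'$ requires some draw after $s'$ to fall within $2\zeta$ of a component of $X^{s'}$. These times contribute $O(g^2\zeta)$. Apply Lemma 1(iii) along each residue class modulo $g$, and treat $s'>s$ by reversing time. With high probability there are at most $C\varepsilon^{k-1}N$ accidental times.

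Call $t\in\mathcal T$ *regular* if $Y^t$ is within $\zeta$ of a state $X^{\sigma(t)}$ whose time is not accidental. That state is then the only one within $\zeta$ of $Y^t$, because two input states within $2\zeta$ of each other are both accidental. By isolation, each input state is within $\zeta$ of at most one $Y^t$ with $t\in\mathcal T$. In particular $\sigma$ is injective. The left side of (4.1) is thus at most the number of regular times plus the number of accidental times.

It suffices to show that a fixed positive fraction of the output times, not depending on $\varepsilon$, is not regular. The key fact follows directly from the definitions:

(∗) If $t-1$ and $t$ are regular, only component $J'_t$ is updated between the input times $\sigma(t-1)$ and $\sigma(t)$.

If $A$ is an independent sample, (∗) shows that no two consecutive times are regular.

Let $A$ be cyclic. If $t-1,t,t+1$ are regular, their images are three consecutive input times, in increasing or decreasing order. Hence $J'_t$ and $J'_{t+1}$ are distinct neighbours in the cycle $A$. If $B$ is a cycle not congruent to $A$, this fails at least once in each period. If $B$ is random, with high probability it fails for at least $n/k-o(n)$ values of $t$, namely those with $J'_t=J'_{t+1}$.

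Let $A$ be random and $B$ cyclic. If $t-1,t,t+1$ are regular, then $J'_t\ne J'_{t+1}$ and (∗) force $\sigma(t-1)$ and $\sigma(t+1)$ to lie on opposite sides of $\sigma(t)$, and the input index changes at $\sigma(t)$. With high probability, for $k=2$, the index changes $cn/2+o(n)$ times. Since $c<2$, a positive fraction of the triples contains a time that is not regular.

For $k\ge3$, suppose that $t,\dots,t+w$ are regular. Then $\sigma$ is monotone on these times. Read the input indices from $\sigma(t)$ in the corresponding direction, deleting immediate repetitions. They begin with $w$ consecutive terms of the cycle $B$. A given input time has this property with probability at most $2(k-1)^{1-w}$. For a large constant $w$, the ergodic theorem shows that with high probability fewer than $n/2$ input times have it. So at least $n/2-w$ windows of length $w+1$ contain a time that is not regular. ∎

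**Proof of Lemma 6.** Put $\zeta=\eta_*^{1+\varepsilon}$, so that $N\zeta^{k-1}=N^{-\varepsilon}$.

*Case 1: $B$ is random.* Then $A$ is cyclic or an independent sample. We claim that, for some constant $D$, with high probability no line has more than $D$ input states within distance $\zeta$.

Given such states near a line in direction $j$, keep every second one. Between two successive states that are kept, a component other than $j$ is updated. Each agrees with the first up to $2\zeta$ outside component $j$. Given the path up to one of them, the expected number of possible successors is at most $Ck\zeta+CN\zeta^{k-1}$. The first term accounts for the next $k$ times and the second for all later ones. This bound is polynomially small. There are at most $k(N+1)$ choices of $j$ and of the first state, so the claim follows for large $D$.

Cut the output into consecutive groups of $D+1$ states. Let $\mathcal T$ be the union of the groups that consist of isolated times and in which all $D$ steps update component $1$. By (6.6), with high probability there are at least $n/C$ such groups. Each lies on a line, and so contributes at most $D$ pairs to (4.1).

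*Case 2: $B$ is cyclic.* A *stretch* is a sequence of $g$ consecutive states that follows the cycle $B$. Counting the components of its first state as draws, it is made of $g+k-1$ draws. Call it *separated* if any two of its draws for the same component are more than $2\zeta$ apart.

By (6.6), and since $g^2\zeta\to0$, with high probability a genuine output contains at least $n/(2g)$ disjoint separated stretches of isolated times. Let $\mathcal T$ be their union. An input state is within $\zeta$ of at most one state of a separated stretch. It therefore suffices to prove the following.

*Claim.* With high probability, every separated stretch has fewer than $g$ input states within $\zeta$ of its states.

We condition on the input indices, and may assume two properties. First, every $g$ consecutive steps update all components. Second, after deleting immediate repetitions, the indices never follow the cycle $B$, forwards or backwards, for more than $C\lambda$ terms. Both are immediate for a cycle not congruent to $B$. For random sweep we have $k\ge3$, and both hold with high probability by a union bound. For an independent sample the second property is not needed.

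Suppose the claim fails for a stretch $y^1,\dots,y^g$. Choose $s_1<\dots<s_g$ and labels $t_1,\dots,t_g$ with $|X^{s_i}-y^{t_i}|\le\zeta$. Let $u_i$ be the number of different components updated between $s_{i-1}$ and $s_i$, with $u_1=k$.

The states $X^{s_i}$ are made of $\sum u_i$ input draws. By separation, each is within $\zeta$ of exactly one draw of the stretch for the same component. Call an input draw a *repeat* if an earlier one is matched to the same draw of the stretch. The number $q$ of repeats satisfies

$$
q\ge\sum_{i=1}^gu_i-(g+k-1)=\sum_{i=2}^g(u_i-1).\tag{6.7}
$$

Suppose $u_i=1$, and that component $j$ is the one updated. By separation, either $t_i=t_{i-1}$, or $t_i=t_{i-1}\pm1$ and the step of the stretch between these labels updates $j$.

Call $i$ a *break* if $u_i\ge2$, or if $u_i=1$ and $t_i\in\{t_{i-1},t_{i-2}\}$. At a break of the second kind, the new draw is a repeat. Let $p$ be the number of breaks, and $G$ the number of $i$ with $u_i=k$. By (6.7),

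$$
p\le2q+1,\qquad G\le1+q/(k-1).\tag{6.8}
$$

The breaks divide $1,\dots,g$ into $p$ pieces, each starting at a break. Within a piece the labels move monotonically in unit steps, and the input indices, with repetitions deleted, follow the cycle $B$. So each piece has length at most $C\lambda$. Since $g\ge\lambda^2$, we obtain $p\ge\lambda/C$, and hence $q\ge\lambda/C$ for large $N$.

We now count the possible configurations, consisting of the pairs $(s_i,t_i)$ and the phase of the stretch in the cycle. The interior times of a piece are exactly the times at which the input index changes. So a piece is determined by four items:

- its first time, with at most $N+1$ choices if $u_i=k$, and otherwise at most $g$ choices given the preceding piece;
- its last time, with at most $g^2$ choices;
- its first label, with at most $g$ choices;
- its direction, with two choices.

For given $p$ and $G$ there are therefore at most $k(N+1)^G(C\lambda^8)^p$ configurations.

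A configuration specifies which input draws are repeats, and each repeat must fall within $2\zeta$ of a specified earlier draw. It is thus realized with probability at most $(C\zeta)^q$. By (6.8), the expected number of realized configurations with given $p$, $G$ and $q$ is at most

$$
C\lambda^8N\big(C\lambda^{16}N^{-\varepsilon/(k-1)}\big)^q .
$$

The sum over $p,G\le g$ and $q\ge\lambda/C$ tends to zero. This proves the claim. ∎

**Proof of Theorem 2.** Let $N=\lfloor cn\rfloor$ with $c\ge1$, and $c<2$ in the exceptional case. Take $\zeta=\varepsilon\eta_*$ and $d=c_1n$ from Lemma 5.

If $\beta\le2$, let $1/b=\lfloor1/\zeta\rfloor$. Then $\tau\to1$ and $\omega\to0$. If $\beta>2$, let $b\sim\theta b_*$ with a constant $\theta>0$. By (2.1),

$$
\tau\sim(\varepsilon/\theta)^2\tau_*,\qquad\omega\sim\theta^k\tau_* .
$$

In either case $C_0n\omega\le\tau d$ for large $n$, provided $\theta$ is small. By (2.1), $\Delta$ is of order $n^{(1-\gamma)/2}$, and $\gamma\le1$. Lemma 4 gives $\liminf\delta_{A,B}(N,n)>0$. Smaller values of $c$ are covered by monotonicity.

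It remains to show $R(A,B)\le2$ in the exceptional case. Keep $X^0$ and the last state of each run of equal indices. Repeated updates of one component have the same law as a single update. So, given the indices, the retained states form a stationary cyclic path. With high probability it has $N/2+o(N)$ steps. ∎

**Proof of Theorem 3.** By monotonicity assume $\gamma<\gamma'<1$. Choose $\varepsilon>0$ with $(1+\varepsilon)\gamma<\gamma'$, and put

$$
\zeta=\eta_*^{1+\varepsilon},\qquad1/b=\lfloor b_*^{-1-\varepsilon}\rfloor .
$$

Lemma 6 gives the shortfall $d=n/(2g)$. We have $\tau\sim\tau_*^{1+\varepsilon}$. By (2.1), $Nb^k\le CN^{-\varepsilon}\tau$, and $(b+b^\beta)/\tau$ is polynomially small. Hence $C_0n\omega\le\tau d$ for large $N$. Finally, $\Delta$ is of order $N^{(\gamma'-(1+\varepsilon)\gamma)/2}/g$, which tends to infinity. Lemma 4 completes the proof. ∎
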